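\documentclass[aps,pre,preprint,longbibliography,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,bm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\providecommand{\R}{\mathbb{R}}
\providecommand{\E}{\mathbb{E}}
\providecommand{\dd}{\,\mathrm{d}}
\providecommand{\tr}{\mathrm{tr}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent\emph{Proof.}\ }{\hfill$\square$\par\medskip}

\begin{document}
\title{A Classification of Analytic Bridges: Exponential Families That an Affine Markov Process Preserves and Reaches from a Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

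\begin{abstract}
Linear--quadratic bridge diffusions from a point to a Gaussian mixture are explicit because one finite-dimensional exponential ansatz solves both Kolmogorov equations. We determine every natural exponential family for which this happens. Precisely, we ask for a conservative Markov process that is affine in the sufficient statistics, maps the family into itself, and enters it immediately from a deterministic source. Jumps, state-dependent or degenerate noise, and arbitrary closed state spaces are allowed. We prove that such a process exists if and only if the family is, up to an affine change of the statistics, a product of blocks of five types: Gaussian--Wishart over a simple Euclidean Jordan algebra, multinomial, Poisson, negative multinomial, and Poisson--gamma.

For these families we describe all affine generators that preserve them. For piecewise-constant protocols with nonnegative affine guide potentials, we then obtain the optimal control and all marginals of the bridge from the source to any finite mixture of family members. They follow from one Riccati system and one linear system, both shared by all components. Von Mises--Fisher, Dirichlet and fully coupled Ising families (three or more spins) admit no construction of this kind.
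\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A bridge carries a simple source to a prescribed target in finite time. Its control is determined by two messages, one solving the forward and one the backward Kolmogorov equation, and usually these must be learned. Chertkov \cite{chertkov} isolated a class in which they are explicit: Linear Quadratic -- Gaussian Mixture -- Path Integral Diffusion (LQ-GM-PID). The source is a point, the drift is linear, the guide potential is quadratic and the target is a Gaussian mixture. Both messages are then sums of exponentials of quadratic forms, whose coefficients follow a Riccati cascade. The restriction to linear drifts, quadratic guides and Gaussian components is named there as the main limitation.

Much of the data to which bridges are applied is not Euclidean. It consists of counts, tokens, covariance matrices, directions, proportions or spins, and each type has its own exponential families. We therefore ask: \emph{for which state spaces, which noise and which exponential families does the LQ-GM-PID construction work?} We call a family \textbf{analytic} if some Markov process has the three properties that the construction uses: the exponential ansatz closes backward in time, it closes forward in time, and it contains the law issued from a point. Our answer is that the analytic families are exactly the products of the five blocks in Table~\ref{tab:blocks}.

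\paragraph{What the classification settles.} It shows how far the construction extends: guided bridges with explicit controls and marginals exist on cones of positive matrices, on lattices of counts, and on one mixed discrete--continuous space. It also shows where the construction stops. No choice of drift, noise or jumps adds a family to the list. The three conditions mention no algebraic structure, yet they force the noise to define a Jordan algebra and the jumps to be finitely many transfers of a single unit.

\begin{table}[htbp]
\centering\small
\begin{tabular}{llll}
\toprule
Block & Statistics & Base measure $\mu$ & $h$, up to affine terms\\
\midrule
Gaussian--Wishart & $z,\ S=Q(z)+R$ & $\dd z\,\mu_s(\mathrm dR)$ & $-p\log\det\bigl(S-Q(z)\bigr)$\\
Multinomial & $n\in\mathbb N^q$, $|n|\le N$ & $1/\bigl(n!\,(N-|n|)!\bigr)$ & $H(n)+(N-|n|)\log(N-|n|)$\\
Poisson & $n\in\mathbb N$ & $1/n!$ & $H(n)$\\
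Negative multinomial & $n\in\mathbb N^q$ & $\Gamma(p+|n|)/n!$ & $H(n)-(p+|n|)\log(p+|n|)$\\
Poisson--gamma & $S\ge0$, $n\in\mathbb N^q$ & $S^{p+|n|-1}\dd S/n!$ & $H(n)-(p+|n|)\log S$\\
\bottomrule
\end{tabular}
\caption{\textbf{The five blocks.} Here $\mathbb N=\{0,1,\dots\}$, $|n|=\sum_jn_j$, $n!=\prod_jn_j!$ and $H(n)=\sum_jn_j\log n_j$. The parameters are integers $q,N\ge1$ and a real $p>0$. The function $h$ is the Legendre transform of the log-partition function, written as a function of the means. The first row is defined in \S\ref{sec:class}.}
\label{tab:blocks}
\end{table}

\section{Related work}
\label{sec:related}

\paragraph{Path Integral Diffusion and non-Gaussian noise.} Bridges with a quadratic state cost were solved in \cite{behjoo,teter}, and \cite{chertkov} treats matrix protocols and mixture targets. Generative models driven by general Markov processes are developed in \cite{benton}. Particular cases use finite chains \cite{campbell}, pure death \cite{santos} or Poisson thinning \cite{chenzhou}. Star-shaped models \cite{okhotin} handle general exponential families by abandoning Markov noising. That monomolecular reaction networks preserve Poisson and multinomial laws is shown in \cite{jahnke}. These works supply examples, whereas our subject is the complete list.

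\paragraph{Affine processes.} Backward closure alone defines an affine process \cite{dfs,ct}. Such processes have been classified on prescribed kinds of state space: $\R_+^a\times\R^b$ \cite{dfs}, symmetric cones \cite{ckmt}, including the Wishart processes of \cite{bru}, and polyhedral or quadratic sets in the diffusion case \cite{spreij}. Compact state spaces are studied in \cite{kl}, and the counts in our Lemma~\ref{lem:moves} resemble the jump counters used there. We assume nothing about the shape of the state space and derive it from the other two conditions.

\paragraph{Exponential families and Jordan algebras.} The families in Table~\ref{tab:blocks} are individually classical. The closest earlier classifications concern quadratic variance functions: Morris \cite{morris} in one dimension, and Casalis for the simple quadratic \cite{casalis96} and the homogeneous quadratic, or Wishart, families \cite{casalis91}. Our list is different. It contains the Gaussian family with free mean and covariance, whose variance function is not quadratic, and it omits the hyperbolic secant family. Jordan algebras also govern linear covariance models \cite{jensen}. Our Lemma~\ref{lem:jordan} is a real-variable form of the fact that the quadratic infinitesimal automorphisms of a tube domain commute \cite{kmo}. Its proof uses the Koecher--Vinberg characteristic function of a cone \cite{fk}.

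\paragraph{Finite-dimensional filters.} A parallel question in filtering asks when the estimation Lie algebra is finite dimensional; see \cite{benes,shiyau,jiaoyau,nonyau}. That line mostly concerns diffusions on $\R^d$ with constant nondegenerate noise. We assume no finite-dimensional Lie algebra, and every non-Gaussian entry of our list lies outside that setting.

\section{Our Contributions}
\label{sec:contributions}

We prove three results.
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{Classification (\S\ref{sec:class}, Apps.~\ref{app:nec} and \ref{app:suf}).} A natural exponential family satisfies the conditions (B), (F), (S) below if and only if it is a product of the five blocks. We also identify all generators satisfying (B) and (F) for these families.
\item \textbf{Explicit guided bridges (\S\ref{sec:bridge}, App.~\ref{app:suf}).} For every analytic family, the bridge from the source to a finite mixture has explicit drift and jump rates. Its marginals are mixtures with constant weights, and all component means move by one common affine map.
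\item \textbf{Impossibility for standard families (Corollary~\ref{cor:no}).} Von Mises--Fisher, Dirichlet and fully coupled Ising families on at least three spins are not analytic.
\end{enumerate}

\paragraph{Scope and relation to the earlier work.} Throughout, ``analytic'' means (B), (F), (S). We do not classify solutions by infinite series, or finite-dimensional families that are not exponential. The bridge is built from the usual ratio of messages, as in \cite{chertkov}. The main new step is the proof that the list is complete.

\section{The analytic class}
\label{sec:class}

We define the class and state the classification here, and give the proofs in the appendices.

\paragraph{The family.} We use the vector $x\in\R^D$ of sufficient statistics as the state. For LQ-GM-PID with position $z$, this is $x=(z,zz^\top)$. Let $\mu$ be a measure whose support $E$ lies in no affine hyperplane, and put $k(\theta)=\log\int e^{\theta\cdot x}\mu(\mathrm dx)$. Assume that the interior $\Theta$ of $\{k<\infty\}$ is nonempty. The natural exponential family of $\mu$ is
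\[
\cF=\{P_\theta=e^{\theta\cdot x-k(\theta)}\mu:\ \theta\in\Theta\}.
\]
We use the following standard facts \cite{bn}. The map $\theta\mapsto P_\theta$ is a homeomorphism for weak convergence. The mean $m=\nabla k(\theta)$ is a diffeomorphism onto a connected open subset $\cM$ of $\Omega=\operatorname{int}\operatorname{conv}E$, and $\cM=\Omega$ if $\{k<\infty\}$ is open. The Legendre transform $h$ of $k$ satisfies $\nabla h(m)=\theta$, and $\nabla^2h$ is the inverse covariance. We write $P[m]$ for the member with mean $m$. The function $h$ on any open set determines $\cF$, and adding an affine function to $h$ does not change $\cF$.

\paragraph{The three conditions.} Let $X$ be a time-homogeneous c\`adl\`ag Markov process on $E$ with infinite lifetime and generator
\begin{equation}
\cA g=\tfrac12a(x):\nabla^2g+b(x)\cdot\nabla g+\int\bigl[g(x+y)-g(x)-1_{|y|\le1}\,y\cdot\nabla g\bigr]\nu(x,\mathrm dy).
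\label{eq:gen}
\end{equation}
This means that $g(X_t)-\int_0^t\cA g(X_s)\dd s$ is a local martingale for $g\in C_b^2$. For $x\in E$, the matrix $a(x)$ is positive semidefinite and $\nu(x,\cdot)$ is a L\'evy measure. We call $\cF$ \emph{analytic} if some such process satisfies:
\begin{itemize}[leftmargin=2.5em]
\item[(B)] \emph{Backward closure.} The characteristics $a,b,\nu$ are affine in $x$.
\item[(F)] \emph{Forward closure.} If the law of $X_0$ is in $\cF$, then so is the law of $X_t$ for all $t>0$.
\item[(S)] \emph{Point source.} For some $x_0\in E$, the law of $X_t$ given $X_0=x_0$ is in $\cF$ for all $t>0$.
\end{itemize}
Condition (B) is the generator form of the backward exponential ansatz. Indeed, a conservative, stochastically continuous Markov process satisfies (B) if $\E_xe^{u\cdot X_t}$ has the form $c(t,u)e^{\psi(t,u)\cdot x}$ for all complex $u$ with $e^{u\cdot x}$ bounded on $E$ \cite{ct}. Conditions (F) and (S) say that the forward message has the same exponential form. The linear diffusions of \cite{chertkov} satisfy all three.

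\paragraph{The Gaussian--Wishart block.} Let $J$ be a simple Euclidean Jordan algebra of rank $r$ and Peirce constant $\delta$, with its trace inner product \cite{fk}. These algebras are the real, complex and quaternionic Hermitian matrices, the spin factors, and the $3\times3$ octonionic Hermitian matrices. Let $\rho$ be a unital representation of $J$ by symmetric operators on a Euclidean space $W$ of dimension $d\ge0$. Define $Q:W\to J$ by $\langle j,Q(z)\rangle=\langle z,\rho(j)z\rangle$. By Gindikin's theorem \cite[Ch.~VII]{fk}, a positive measure $\mu_s$ with $\int e^{-\langle T,R\rangle}\mu_s(\mathrm dR)=(\det T)^{-s}$ on the open cone of $J$ exists exactly when
\[
s\in\{0,\delta/2,\dots,(r-1)\delta/2\}\cup\bigl((r-1)\delta/2,\infty\bigr),
\]
and it is carried by the closed cone. The block has statistics $(z,Q(z)+R)$ and base measure $\dd z\,\mu_s(\mathrm dR)$. We require $p=s+d/(2r)>0$. Real symmetric matrices acting on $W=\R^r$ with $s=0$ give LQ-GM-PID. The case $W=0$ gives the gamma and Wishart families of fixed shape.

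\paragraph{Admissible generators.} Let $\cV$ be the space of affine functions on $\R^D$, and $\cV_+$ the cone of those that are nonnegative on $E$. If a function on $\cM$ agrees with an affine function, we identify the two. We need three notions.
\begin{itemize}[leftmargin=1.5em]
\item A \emph{move} is a vector $y\ne0$ such that $\partial_yh=\log(\tilde\lambda_y/\lambda_y)$ for some nonzero \emph{rates} $\lambda_y,\tilde\lambda_y\in\cV_+$.
\item A \emph{symmetry} is an affine vector field $Y$ such that $Y\cdot\nabla h$ is affine.
\item An \emph{admissible noise} is an affine field $a$ of symmetric matrices, positive semidefinite on $E$, whose columns are symmetries. Then $a\nabla h$ is affine, and we put $\cD_a=a:\nabla^2-(a\nabla h)\cdot\nabla$.
\end{itemize}
There are only finitely many moves (Lemma~\ref{lem:moves}). An \emph{admissible generator} is an operator
\begin{equation}
\cA g=\tfrac12\cD_ag+Y\cdot\nabla g+\sum_{\text{moves }y}c_y\lambda_y(x)\,[g(x+y)-g(x)],\qquad c_y\ge0,
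\label{eq:adm}
\end{equation}
where $a$ is an admissible noise and $Y$ is a symmetry.

\begin{theorem}[Classification]\label{thm:main}
A natural exponential family is analytic, in the sense of (B), (F), (S), if and only if an invertible affine change of the statistics turns it into a finite product of blocks from Table~\ref{tab:blocks}. For such a family, the generators of the processes satisfying (B) and (F) are exactly the admissible generators.
\end{theorem}

\paragraph{Proof of necessity in five steps.} (1) Conditions (B) and (F) force the generator to be admissible. (2) Equality of mixed partial derivatives of $h$ sorts the moves into disjoint cliques, and convexity allows at most one reservoir in each clique. (3) Condition (S) implies that noise and moves together reach every direction, and that $\overline\Omega$ contains no line. (4) The noise defines a product on $\cV$ whose multiplication operators generate automorphisms of $\cV_+$. Every such product is a Jordan product. (5) The structure theory of Jordan algebras turns the equations for $h$ into a system whose solutions are the last column of Table~\ref{tab:blocks}.

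\begin{corollary}\label{cor:no}
The following families are not analytic: von Mises--Fisher on a sphere of dimension at least one; beta and Dirichlet; and Ising models with all fields and pair couplings on $d\ge3$ spins.
\end{corollary}
\begin{pf}
By Theorem~\ref{thm:main}, an analytic family with bounded $E$ is a product of multinomials, so $E$ is finite. This excludes the sphere. If $E$ is connected, only Gaussian--Wishart blocks occur, and the mean is rational in $\theta$ by Eq.~(\ref{eq:kG}) below. Dirichlet means are differences of digamma functions, which are not rational.

In the Ising case every point of $E$ is extreme, so each multinomial block would have $N=1$. Two or more blocks would give distinct points with $x_1+x_2=x_3+x_4$. This is impossible, because $\sigma+\sigma'$ and $\sigma\sigma^\top+\sigma'\sigma'^\top$ determine the pair $\{\sigma,\sigma'\}$. A single block would require $2^d=1+d(d+1)/2$, which fails for $d\ge3$.
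\end{pf}

\section{Closed-form bridges on every analytic family}
\label{sec:bridge}

\paragraph{Protocols.} Fix an analytic family. A \emph{protocol} on $[0,T]$ is a piecewise-constant choice of admissible generators $\cA_t$ and guide potentials $V_t\in\cV_+$, where the first generator satisfies (S). Let $\mathbb P$ be the resulting path law from $x_0$. The forward message and the bridge to a target $p^{(\mathrm{tar})}$ are
\[
\varphi_t(\cdot)=\E\bigl[e^{-\int_0^tV_s(X_s)\dd s};\,X_t\in\cdot\,\bigr],\qquad
\mathbb P^*=e^{-\int_0^TV_s(X_s)\dd s}\,\frac{\mathrm dp^{(\mathrm{tar})}}{\mathrm d\varphi_T}(X_T)\,\mathbb P .
\]
By the chain rule for relative entropy, $\mathbb P^*$ minimizes $\mathrm{KL}(\mathbb Q\|\mathbb P)+\E_{\mathbb Q}\int_0^TV_t\dd t$ among path laws $\mathbb Q$ with terminal law $p^{(\mathrm{tar})}$. This is the Path Integral Diffusion objective.

To a generator (\ref{eq:adm}) and a parameter $\theta$ we attach an affine function and a reversed admissible generator:
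\begin{align}
\Lambda_\theta&=\tfrac12\theta^\top a\theta-\tfrac12\theta\cdot(a\nabla h)+Y\cdot\nabla h-Y\cdot\theta+\sum_yc_y\bigl(e^{-\theta\cdot y}\tilde\lambda_y-\lambda_y\bigr),\label{eq:Lambda}\\
\tilde\cA_\theta g&=\tfrac12\cD_ag+(a\theta-Y)\cdot\nabla g+\sum_yc_ye^{-\theta\cdot y}\tilde\lambda_y(x)\,[g(x-y)-g(x)].\label{eq:rev}
\end{align}
Let $\tilde b_\theta$ be the affine vector field obtained by applying $\tilde\cA_\theta$ to the coordinate functions. At time $t$ these objects are formed from $\cA_t$.

\begin{theorem}[Explicit control and marginals]\label{thm:bridge}
Let $\cF$ be analytic, fix a protocol, and let $p^{(\mathrm{tar})}=\sum_{i=1}^K\pi_iP[m_i]$. For $0<t\le T$ the forward message is a positive multiple of some $P_{\theta_t}\in\cF$, and
\begin{equation}
\dot\theta_t=\nabla_x(\Lambda_{\theta_t}-V_t).
\label{eq:ric}
\end{equation}
The marginals of the bridge are
\begin{equation}
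p_t^*=\sum_i\pi_iP[m_{i,t}],\qquad -\dot m_{i,t}=\tilde b_{\theta_t}(m_{i,t}),\qquad m_{i,T}=m_i .
\label{eq:marg}
\end{equation}
Put $u_{i,t}=\nabla h(m_{i,t})-\theta_t$ and $w_{i,t}=\pi_i\,\mathrm dP[m_{i,t}]/\mathrm dp_t^*$. The bridge adds $a(x)\sum_iw_{i,t}(x)u_{i,t}$ to the drift in Eq.~(\ref{eq:adm}), and multiplies the rate of the move $y$ by $\sum_iw_{i,t}(x)e^{u_{i,t}\cdot y}$.
\end{theorem}

Equation~(\ref{eq:ric}) is the Riccati cascade: it is quadratic in the natural parameters of the continuous statistics and the exponentials of those of the counts. For the Gaussian family, Theorem~\ref{thm:bridge} recovers Theorem~1 of \cite{chertkov}.

\paragraph{A mixed discrete--continuous check.} Take the Poisson--gamma block with one count, the guide $V=vS$ with $v\ge0$, and
\[
\cA g=\tfrac12S\,\partial_S^2g+\tfrac12(p+n)\,\partial_Sg+S\,[g(S,n+1)-g(S,n)].
\]
Here the intensity drives the count and the count drives the intensity. With $\zeta=e^{\theta_n}$, Eq.~(\ref{eq:ric}) reads $\dot\theta_S=\frac12\theta_S^2-1-v$ and $\dot\zeta=1+\frac12\theta_S\zeta$. The solution issued from the origin is
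\[
\theta_S=-\omega\coth(\omega t/2),\qquad\zeta=(2/\omega)\tanh(\omega t/4),\qquad\omega^2=2(1+v).
\]
For $v=0$ the means are $\bar S=p/(-\theta_S-\zeta)=(p/\sqrt2)\sinh(t/\sqrt2)$ and $\bar n=\zeta\bar S=p[\cosh(t/\sqrt2)-1]$. They solve the moment equations $\dot{\bar S}=(p+\bar n)/2$ and $\dot{\bar n}=\bar S$, as they must.

\section{Discussion}
\label{sec:discussion}

LQ-GM-PID is the real matrix, zero-shape case of one of five blocks. The other blocks carry the same tools to matrix-valued, categorical and count data. In particular, Eq.~(\ref{eq:marg}) lets one evaluate objectives built from one-time marginals without simulating paths. The moves and symmetries of each family specify what a protocol may vary. Beyond the list, explicit formulas can be kept only by giving up one of the three conditions or by enlarging the statistics.

Three questions remain open here. The first is the discrete-time version, in which a single kernel closes in both directions and no generator is available. The second is to allow finite-dimensional message families that are not exponential, such as the noncentral laws issued from an interior point of a cone. The third is quantitative: how small can the closure error be for a family outside the list?

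\appendix

\section{Proof of necessity}
\label{app:nec}

\subsection{Moves and symmetries}

This subsection applies to any natural exponential family. Test against $g=e^{\theta\cdot x}$ and use $\theta=\nabla h(m)$. By uniqueness of Laplace transforms, the definitions of a move and a symmetry are equivalent to
\begin{equation}
\int g(x+y)\,\lambda_y\dd\mu=\int g\,\tilde\lambda_y\dd\mu,\qquad
\int Y\cdot\nabla g\dd\mu=\int g\,\omega\dd\mu\qquad(g\in C_c^\infty),
\label{eq:meas}
\end{equation}
where $\omega=Y\cdot\nabla h\in\cV$. Let $\phi_s$ be the flow of a symmetry and $\mu_s$ the image of $\mu$ under it. The second identity gives $\dot\mu_s=\omega(\phi_{-s})\,\mu_s$, so $\mu_s$ is $\mu$ times the exponential of an affine function. Hence $\phi_s$ preserves $E$ and $\cF$. By Eq.~(\ref{eq:meas}), it carries moves, their rates, symmetries and admissible noises to objects of the same kind.

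Applying the second identity to the columns of an admissible noise gives
\begin{equation}
\int\chi\,\cD_ag\dd\mu=-\int\nabla\chi^\top a\,\nabla g\dd\mu .
\label{eq:ibp}
\end{equation}
Combining Eqs.~(\ref{eq:meas}) and (\ref{eq:ibp}), every admissible generator satisfies
\begin{equation}
\int(\cA g)\,\chi\dd P_\theta=\int g\,(\tilde\cA_\theta\chi+\Lambda_\theta\chi)\dd P_\theta .
\label{eq:adj}
\end{equation}
In both formulas $g$ and $\chi$ are smooth and one of them has compact support.

\begin{lemma}\label{lem:moves}
There are finitely many pairwise non-proportional functions $\ell_j\in\cV_+$, partitioned into cliques of size at least two, and numbers $\epsilon_j\in\{1,0,-1\}$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item The moves are vectors $y_{ij}$, one for each pair $i\ne j$ in a common clique, and $\partial_{y_{ij}}h=\log(\ell_j/\ell_i)+\mathrm{const}$.
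\item The move $y_{ij}$ changes $\ell_j$ by $\epsilon_j$, changes $\ell_i$ by $-\epsilon_i$, and leaves every other $\ell_l$ unchanged.
\item Each clique has at most one index with $\epsilon_j\le0$.
\item For every symmetry $Y$ and move $y$ we have $\partial_yY=0$. Moreover $Y\cdot\nabla\ell_j$ is a multiple of $\ell_j$, and it vanishes if $\epsilon_j\ne0$.
\end{enumerate}
\end{lemma}
We call $\ell_j$ a \emph{count} if $\epsilon_j=1$, and the \emph{reservoir} of its clique otherwise.

\begin{pf}
For pairwise non-proportional affine functions, the reciprocals are linearly independent on any open set, and the logarithms of the nonconstant ones are independent modulo constants. Both facts follow by comparing poles, of the gradients in the second case.

(a) The two rates of a move are not proportional, since $\partial_y^2h>0$. Choose finitely many moves spanning all moves. For any move, $\log(\tilde\lambda_y/\lambda_y)$ is a linear combination of the logarithms of the rates of the chosen ones. So each of $\lambda_y,\tilde\lambda_y$ is constant or proportional to one of these finitely many rates. Let the $\ell_j$ represent all rates that occur. A move is determined by its pair $(i,j)$, because $(\nabla^2h)y=\nabla\log(\ell_j/\ell_i)$. Finally, $y_{ji}=-y_{ij}$, and $y_{ij}+y_{jl}=y_{il}$ for $i\ne l$. This gives the cliques.

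(b) For $y=y_{ij}$ and $y'=y_{i'j'}$, equality of mixed partial derivatives of $h$ gives
\[
\frac{\partial_{y'}\ell_j}{\ell_j}-\frac{\partial_{y'}\ell_i}{\ell_i}=\frac{\partial_y\ell_{j'}}{\ell_{j'}}-\frac{\partial_y\ell_{i'}}{\ell_{i'}} .
\]
The numerators are constants, so $\partial_{y'}\ell_j=0$ whenever $j\notin\{i',j'\}$. Then $\epsilon_j=\partial_{y_{ij}}\ell_j$ does not depend on $i$, because $y_{ij}-y_{i'j}=y_{ii'}$. Rescale $\ell_j$ so that $\epsilon_j\in\{1,0,-1\}$.

(c) This follows from $0<\partial_{y_{ij}}^2h=\epsilon_i/\ell_i+\epsilon_j/\ell_j$.

(d) The flow of $Y$ permutes the finitely many moves and the finitely many rays $\R_+\ell_j$. By continuity it fixes each of them. Thus $\partial_yY=0$ and $Y\cdot\nabla\ell_j=c\,\ell_j$. Differentiating the last identity along $y_{ij}$ gives $c\,\epsilon_j=0$.
\end{pf}

\subsection{The form of the generator}

\begin{lemma}\label{lem:gen}
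Under (B) and (F), the generator is admissible.
\end{lemma}
\begin{pf}
\emph{Step 1: differentiating (F).} Start from $P_\theta$, and let $P_{\theta_t}$ be the law at time $t$. Right continuity of paths gives $\theta_t\to\theta$ as $t\downarrow0$. For $g\in C_c^\infty$, (B) gives $|\cA g|\le C(1+|x|)$. Hence Dynkin's formula holds for small $t$, and $\int g\dd P_{\theta_t}$ has right derivative $\int\cA g\dd P_\theta$ at $t=0$. Take for $g$ the $D$ coordinate functions, cut off outside a large ball. Their expectations are local coordinates on $\Theta$, because the covariance is invertible. So $\theta_t$ has a right derivative at $0$, and there is $\Lambda_\theta\in\cV$ with
\begin{equation}
\int\cA g\dd P_\theta=\int g\,\Lambda_\theta\dd P_\theta\qquad(g\in C_c^\infty,\ \theta\in\Theta).
\label{eq:inf}
\end{equation}

\emph{Step 2: the jumps.} Let $\gamma$ be the sum of the measures $\nu(x,\cdot)$ over $D+1$ affinely independent points of $E$. By (B), $\nu(x,\mathrm dy)=\lambda_y(x)\gamma(\mathrm dy)$, where the $\lambda_y$ are affine with bounded coefficients. For $\gamma$-almost every $y$, $\lambda_y$ is a nonzero element of $\cV_+$.

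Let $\chi\in C_c^\infty$ satisfy $\int\chi f\dd\mu=0$ for all $f\in\cV$, and put $g=e^{-\theta\cdot x}\chi$ in Eq.~(\ref{eq:inf}). The right side vanishes, so $\int e^{\theta\cdot x}\cA(e^{-\theta\cdot x}\chi)\dd\mu=0$ on $\Theta$. In this expression every term is a polynomial of degree at most two in $\theta$, except $e^{-\theta\cdot y}\chi(x+y)$. We may differentiate under the integrals. Indeed, the small-jump integrand and its $\theta$-derivatives are $O(|y|^2)$, and the large-jump term is a Laplace transform that converges absolutely on the open set $\Theta$. Applying the squared Laplacian in $\theta$ gives
\[
\int|y|^4e^{-\theta\cdot y}\Bigl(\int\chi(x+y)\lambda_y(x)\,\mu(\mathrm dx)\Bigr)\gamma(\mathrm dy)=0\qquad(\theta\in\Theta).
\]
So the inner integral vanishes for $\gamma$-almost every $y$. Using a countable dense set of $\chi$, it vanishes for all $\chi$ simultaneously. By linear algebra, the translate of $\lambda_y\mu$ by $y$ then equals $\tilde\lambda_y\mu$ for some $\tilde\lambda_y\in\cV$, which must be a nonzero element of $\cV_+$. Thus $\gamma$ is carried by the finite set of moves, and the jumps have the form in Eq.~(\ref{eq:adm}).

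\emph{Step 3: the local part.} The sum over moves satisfies an identity of the form (\ref{eq:inf}) by itself, by Eq.~(\ref{eq:adj}). So does the remainder $\frac12a:\nabla^2+b_c\cdot\nabla$, where $b_c$ is affine. Test it against $g=e^{(\eta-\theta)\cdot x}$ with $\eta=\nabla h(m)$, which a cutoff justifies. We find that
\[
\tfrac12(\nabla h-\theta)^\top a\,(\nabla h-\theta)+b_c\cdot(\nabla h-\theta)
\]
is affine in $m$ for every $\theta\in\Theta$. So is each coefficient of this polynomial in $\theta$. The linear coefficient shows that $a\nabla h$ is affine. The constant coefficient then shows that $Y=b_c+\frac12a\nabla h$ is a symmetry.
\end{pf}

\subsection{Consequences of the point source}

From now on (B), (F) and (S) hold. For an admissible noise put $\ker a=\{\theta:a\theta\equiv0\}$. This equals $\ker a(m)$ for every $m\in\Omega$, since an element of $\cV_+$ that vanishes in $\Omega$ is zero. Sums of admissible noises are admissible, and the kernel of a sum is the intersection of the kernels. So we can fix an admissible noise $\bar a$ whose kernel is contained in all the others.

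\begin{lemma}\label{lem:source}
(a) No nonzero $\theta\in\ker\bar a$ is orthogonal to all moves. (b) The set $\overline\Omega$ contains no line.
\end{lemma}
\begin{pf}
(a) Let $U$ be the space of all $\theta\in\ker\bar a$ orthogonal to the moves. The flow of the symmetry $Y$ in Eq.~(\ref{eq:adm}) preserves the moves and the set of admissible noises. So the transpose of the linear part of $Y$ preserves $U$. For $\theta\in U$, the process $\theta\cdot X_t$ has no jumps and no quadratic variation, and its drift is $\theta\cdot Y(X_t)$. Hence the orthogonal projection of $X_t$ onto $U$ solves a closed affine differential equation. Started from $x_0$, it is deterministic. By (S) the law of $X_t$ lies in no hyperplane, so $U=0$.

(b) Suppose $\overline\Omega$ contains a line with direction $v$. Then $\partial_vf=0$ for all $f\in\cV_+$. In particular $\partial_v\ell_j=0$ and, by polarization, $\partial_v\bar a=0$. Apply $\partial_v^2$ to the affine field $\bar a\nabla h$ and to $\partial_yh=\log(\tilde\lambda_y/\lambda_y)$. The gradient of $\partial_v^2h$ then lies in $\ker\bar a$ and is orthogonal to all moves. By (a), $\partial_v^2h=v^\top\mathrm{Cov}^{-1}v$ is constant on $\cF$. On the other hand, the jumps are bounded and the coefficients are affine, so Gronwall's inequality gives $\E_{x_0}|X_t-x_0|^2\to0$ as $t\downarrow0$. By (S), the family has members with arbitrarily small covariance. This is a contradiction.
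\end{pf}

By (b), the closed convex cone $\cV_+$ has nonempty interior in $\cV$. It contains no line, because $E$ lies in no hyperplane.

\subsection{The noise is a Jordan product}

For $f,g\in\cV$ define
\[
f\circ g=\nabla f^\top\bar a\,\nabla g\in\cV,\qquad L_fg=f\circ g,\qquad Y_f=\bar a\nabla f .
\]
The operator $L_f$ is differentiation along the symmetry $Y_f$. The flow of $Y_f$ preserves $E$, so $e^{sL_f}$ preserves $\cV_+$ for all real $s$. Powers below refer to the product $\circ$.

\begin{lemma}\label{lem:jordan}
Let $C$ be a closed convex cone with nonempty interior and no line in a finite-dimensional space. Let $\mathfrak g$ be the Lie algebra of its linear automorphism group. If a commutative bilinear product has $L_f\in\mathfrak g$ for every $f$, then it satisfies the Jordan identity $[L_u,L_{u^2}]=0$.
\end{lemma}
\begin{pf}
On the interior of $C$ put $\Psi(u)=\log\int_{C^*}e^{-\langle u,\xi\rangle}\dd\xi$, where $C^*$ is the dual cone. Its Hessian is positive definite. A change of variables gives $\Psi'(u)[Au]=-\tr A$ for $A\in\mathfrak g$.

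Let $B$ be any symmetric bilinear map with $B(f,\cdot)\in\mathfrak g$ for all $f$, and put $\tau_B(f)=\tr B(f,\cdot)$. Then $\Psi'(u)[B(f,u)]=-\tau_B(f)$. Differentiate in $u$ along a vector $c$, and then set $f=u$:
\[
\Psi''(u)[B(u,u),c]=-\Psi'(u)[B(u,c)]=\tau_B(c).
\]
So the local diffeomorphism $u\mapsto\Psi'(u)$ sends the vector field $B(u,u)$ to the constant field $\tau_B$. Any two vector fields of this kind therefore commute.

We apply this to the product itself and, for a fixed $c$, to
\[
B(f,g)=f\circ(c\circ g)+g\circ(c\circ f)-c\circ(f\circ g).
\]
This is allowed because $B(f,\cdot)=[L_f,L_c]+L_{c\circ f}\in\mathfrak g$. Commutation means $u\circ B(u,u)=B(u,u^2)$. Read as an identity of operators acting on $c$, with $u^3=u\circ u^2$, it becomes
\begin{equation}
L_{u^3}+2L_u^3=2L_uL_{u^2}+L_{u^2}L_u .
\label{eq:J1}
\end{equation}
It is polynomial in $u$, so it holds for all $u$. Applying it to $u$ gives $u\circ u^3=u^2\circ u^2$. Differentiating this last identity gives
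\begin{equation}
L_{u^3}+2L_u^3+L_uL_{u^2}=4L_{u^2}L_u .
\label{eq:J2}
\end{equation}
Equations (\ref{eq:J1}) and (\ref{eq:J2}) together give $3[L_u,L_{u^2}]=0$.
\end{pf}

\subsection{Structure of the algebra}
\label{app:structure}

We use these standard facts on finite-dimensional real Jordan algebras \cite{jacobson,fk}.
\begin{itemize}[leftmargin=1.5em]
\item They are power associative, $[L_f,L_g]$ is a derivation, and $[L_f,L_{g\circ c}]+[L_g,L_{c\circ f}]+[L_c,L_{f\circ g}]=0$.
\item Each is the vector-space direct sum of its maximal nil ideal and a semisimple subalgebra, and the latter has a unit (the Wedderburn principal theorem).
\item For an idempotent $e$, the operator $L_e$ is diagonalizable with eigenvalues in $\{0,\frac12,1\}$. Its $1$-eigenspace is a subalgebra and annihilates its $0$-eigenspace (the Peirce decomposition).
\item A unital algebra in which a sum of squares vanishes only trivially is Euclidean, and is a direct sum of simple ideals.
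\end{itemize}

\paragraph{Separating the counts.} Let $\cV_c$ be the space of affine functions unchanged by all moves, and let $\cZ=\{f:Y_f=0\}=\{f:f\circ f=0\}$. By Lemma~\ref{lem:moves}(d), all products lie in $\cV_c$, and $\ell_j\in\cZ$ whenever $\epsilon_j\ne0$. By Lemma~\ref{lem:source}(a), $\cZ\cap\cV_c$ is the space $\R$ of constants. Lemma~\ref{lem:moves}(b) now has two consequences. In a clique without a reservoir, the counts sum to a constant $N$. A reservoir with $\epsilon=-1$ equals the sum of its counts plus a constant $p$.

In each clique choose a base index, namely the reservoir if there is one. Denote the remaining counts by $n_j$. They are dual to the moves out of the bases, and those moves span all moves. Hence $\cV=\cV_c\oplus\operatorname{span}(n_j)$.

\paragraph{The continuous part.} In the Jordan algebra $\cV_c$, squares are nonnegative on $E$, only constants have square zero, and constants annihilate everything. Write $\cV_c=J\oplus\cN$, where $\cN\supset\R$ is the maximal nil ideal and $J$ is semisimple. A sum of squares in $J$ vanishes only trivially, so $J$ is Euclidean. Let $e$ be its unit, with $e=0$ if $J=0$.

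Let $f\in\cN$ be nonzero, and let $f^l$ be its last nonzero power. If $l\ge3$, then $(f^{l-1})^2=0$. So $f^{l-1}$ is constant and $f^l=0$, which is absurd. Thus $f^4=0$, and $f^2$ is constant. By polarization, $\cN\circ\cN\subset\R$.

Decompose $\cN$ into eigenspaces of $L_e$. If $f$ has eigenvalue $1$, then $f^2$ is a constant with eigenvalue $1$. So $f^2=0$, and then $f=0$. If $f$ has eigenvalue $0$, then $f\circ J=0$ and so $f\circ\cV\subset\R$. Thus $Y_f$ is a constant field whose flow preserves $E$. By Lemma~\ref{lem:source}(b) it vanishes, and $f$ is constant. We conclude that
\[
\cV_c=\R\oplus W\oplus J,\qquad L_e=0,\ \tfrac12,\ 1\ \text{ on the three summands.}
\]
The space $W$ is Euclidean with inner product $f\circ g$.

For $j\in J$, the operator $L_j$ commutes with $L_e$, by the three-term identity for $(e,e,j)$. So it preserves $W$, and we put $\rho(j)=2L_j|_W$. For $f\in W$, the same identity for $(e,j,f)$ gives $[L_e,L_{j\circ f}]=\frac12[L_j,L_f]$. Applying this to $g\in W$ and to $j'\in J$ gives
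\[
(j\circ f)\circ g=f\circ(j\circ g),\qquad (j\circ j')\circ f=j\circ(j'\circ f)+j'\circ(j\circ f).
\]
Thus $\rho$ is a unital representation of $J$ by symmetric operators.

\paragraph{Coordinates.} Introduce affine coordinates $(z,S,n)$ in which $f\in W$ is the function $2\langle f,z\rangle$ and $j\in J$ is the function $\langle j,S\rangle$. Put $R=S-Q(z)$. The multiplication rules above say that, in the coordinates $(z,R,n)$,
\begin{equation}
Y_f=\bigl(\tfrac12f,\ 0,\ 0\bigr),\qquad Y_j=\bigl(\tfrac12\rho(j)z,\ j\circ R,\ 0\bigr),\qquad\bar a=\mathrm{diag}\bigl(\tfrac14I,\ L_R,\ 0\bigr).
\label{eq:fields}
\end{equation}
On $\cM$ the form $\bar a$ is positive definite on $\cV_c/\R$. So $L_R$ is positive definite there, $R$ lies in the open cone of $J$, and the fields (\ref{eq:fields}) span the $(z,R)$ directions.

Finally, let $\ell$ be a nonconstant reservoir with $\epsilon=0$. Then $\ell\in\cV_c$ and $\ell^2\ne0$. By Lemma~\ref{lem:moves}(d), $\R\ell$ is an ideal. Hence $\ell\notin\cN$, and $\ell\circ\cN\subset\R\ell\cap\cN=0$. As an eigenvector of $L_e$ outside $\cN$, the function $\ell$ belongs to $J$. So it spans a one-dimensional simple ideal of $J$ that acts as zero on $W$. Different cliques have different reservoirs.

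\subsection{Integration of the equations for $h$}

We work in a small coordinate box in $\cM$. To each clique attach the function
\[
h_{\rm cl}=\sum_{\text{counts}}\ell_j\log\ell_j-
\begin{cases}
0&\text{if there is no reservoir,}\\
|n|\log\ell&\text{if the reservoir $\ell$ has }\epsilon=0,\\
\ell\log\ell&\text{if the reservoir $\ell$ has }\epsilon=-1,
\end{cases}
\]
where $|n|$ is the sum of its counts. By Lemma~\ref{lem:moves}(a,b), $h-\sum h_{\rm cl}$ has constant derivative along every move. Up to an affine term, $h=\sum h_{\rm cl}+h_c(z,R)$.

Let vector fields act on functions by differentiation. By Lemma~\ref{lem:moves}(d), each $Y_fh_{\rm cl}$ is affine. Hence $Y_fh_c\in\cV_c$ for all $f\in\cV_c$. Since $L_e$ is invertible on $W\oplus J$, we may subtract an affine function and assume that $Y_eh_c$ is constant.

For $f\in W$, Eq.~(\ref{eq:fields}) gives $[Y_e,Y_f]=-\frac12Y_f$. So $L_e(Y_fh_c)=-\frac12Y_fh_c$, which forces $Y_fh_c=0$. Thus $h_c$ depends only on $R$. For $j\in J$ we have $[Y_e,Y_j]=0$, so $Y_jh_c$ is a constant, which we call $-\pi(j)$.

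Commutators of the fields $Y_j$ therefore annihilate $h_c$, and so do double commutators. For $i,j,c\in J$ we have $[[L_i,L_j],L_c]=L_{i\circ(j\circ c)-j\circ(i\circ c)}$. So $\pi(i\circ(j\circ c))=\pi(j\circ(i\circ c))$, which says that the symmetric form $\pi(i\circ j)$ is associative. On a simple Euclidean Jordan algebra, every such form is a multiple of the trace form \cite[Ch.~III]{fk}. Thus $\pi=p_\alpha\tr$ on each simple ideal $J_\alpha$. Since $Y_j\log\det R=\tr\,j$ and the $Y_j$ span the $R$ directions,
\[
h_c=-\sum_\alpha p_\alpha\log\det R_\alpha+\mathrm{const}.
\]

The units of the $J_\alpha$ act on $W$ as complementary orthogonal projections, so $W$ splits accordingly. We have shown that $h$ is a sum of functions from Table~\ref{tab:blocks} in disjoint groups of affine coordinates. Specifically:
\begin{itemize}[leftmargin=1.5em]
\item a clique with no reservoir gives a multinomial term;
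\item a clique with a constant reservoir gives a sum of Poisson terms;
\item a clique with an $\epsilon=-1$ reservoir gives a negative multinomial term;
\item a clique with a nonconstant $\epsilon=0$ reservoir, together with its ideal, gives a Poisson--gamma term;
\item each remaining simple ideal gives a Gaussian--Wishart term.
\end{itemize}
Strict convexity forces $p>0$ in each case. To see this, differentiate twice along $n$, along $(S,n)$, or along $S$, respectively.

It follows that $k$ is a corresponding sum on an open set, so $\cF$ is a product family. After an exponential tilt of $\mu$, the last four blocks have
\[
k=N\log\Bigl(1+\sum_je^{\theta_j}\Bigr),\quad e^\theta,\quad-p\log\Bigl(1-\sum_je^{\theta_j}\Bigr),\quad-p\log\Bigl(-\theta_S-\sum_je^{\theta_j}\Bigr),
\]
and the first has
\begin{equation}
k(\xi,-T)=-p\log\det T+\tfrac14\langle\xi,\rho(T)^{-1}\xi\rangle,
\label{eq:kG}
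\end{equation}
all up to constants. Along any line, the Laplace transform of a positive measure is singular at each finite endpoint of its interval of convergence. So these formulas hold on their whole natural domains. In the multinomial case $e^k$ must then be entire, so $N$ is a positive integer. Uniqueness of Laplace transforms now identifies the last four base measures.

For the first block, the determinant of $\rho(T)$ is $(\det T)^{d/r}$ \cite[Ch.~IV]{fk}. Invert Eq.~(\ref{eq:kG}) in $\xi$, and put $s=p-d/(2r)$. The $z$-marginal of $e^{-\langle T,R\rangle}\mu$ is then a fixed constant times $(\det T)^{-s}\dd z$. Hence $\mu$ is proportional to $\dd z\,\mu_s(\mathrm dR)$, and $s$ lies in Gindikin's set. This proves necessity in Theorem~\ref{thm:main}.

\section{Proof of sufficiency and of the bridge formulas}
\label{app:suf}

Let $\cF$ be a product of blocks. The formulas for $k$ above blow up at the boundaries of their domains. So $\{k<\infty\}$ is open and $\cM=\Omega$.

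\subsection{Admissible generators define processes}

Let $\cA$ be admissible. By Eq.~(\ref{eq:meas}), $x+y\in E$ whenever $x\in E$ and $\lambda_y(x)>0$. We check the positive maximum principle on $E$. Let $g\in C_c^\infty$ attain its maximum over $E$ at $x_*$. The jump terms are nonpositive at $x_*$. The term $Y\cdot\nabla g$ vanishes there, because the flow of $Y$ preserves $E$.

For the remaining term put $g_*=g-|x-x_*|^4$. Let $\varpi\ge0$ be smooth and nondecreasing, zero below $g(x_*)-\varepsilon$ and positive at $g(x_*)$. Equation~(\ref{eq:ibp}) gives $\int\varpi(g_*)\,\cD_ag_*\dd\mu\le0$. As $\varepsilon\to0$, the support of the nonzero measure $\varpi(g_*)\mu$ shrinks to $x_*$. Hence $\cD_ag(x_*)\le0$.

A densely defined operator on $C_0(E)$ that satisfies the positive maximum principle has c\`adl\`ag solutions of its martingale problem in the one-point compactification \cite[Thm.~4.5.4]{ek}. Here $\cA1=0$ and the jumps are bounded, so the martingale property localizes to all smooth functions. With $\langle x\rangle=(1+|x|^2)^{1/2}$ we have
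\[
\cA e^{\varepsilon\langle x\rangle}\le C\varepsilon\langle x\rangle e^{\varepsilon\langle x\rangle}\qquad(0<\varepsilon\le1).
\]
So $\exp(e^{-Ct}\langle X_t\rangle)$ is a supermartingale. There is no explosion, and from each starting point $X_t$ has an exponential moment.

The operator $\cA$ does not raise the degree of a polynomial. So the moments of $X_t$ solve closed linear systems, and they determine its law. Uniqueness of the one-time laws gives uniqueness of the process and the Markov property \cite[Thm.~4.4.2]{ek}. Condition (B) holds by construction.

\subsection{Forward closure and the source}
\label{app:fs}

Let $\hat b$ be the affine field obtained by applying $\cA$ to the coordinates. The mean of $X_t$ solves $\dot m=\hat b(m)$. The solution map is affine and invertible, and it sends $\overline\Omega$ into itself. It therefore sends $\Omega$ into $\Omega$.

Equation~(\ref{eq:adj}) with $\chi=1$ extends to polynomials $g$. Taking $g=1$ and $g=x$ shows that $\Lambda_\theta$ has mean zero under $P_\theta$ and that $\nabla\Lambda_\theta=(\nabla^2h)\,\hat b(m)$. Consequently,
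\begin{equation}
\dot m_t=\hat b(m_t)\quad\Longrightarrow\quad\frac{\mathrm d}{\mathrm dt}\int g\dd P[m_t]=\int\cA g\dd P[m_t].
\label{eq:flow}
\end{equation}
If $X_0\sim P[m_0]$, then $X_t$ and $P[m_t]$ have the same moments, and so the same law. This proves (F). Together with Lemma~\ref{lem:gen}, it proves the statement about generators in Theorem~\ref{thm:main}.

For (S), take $x_0=0$. It is the only zero on $E$ of the function $f\in\cV_+$ given by the sum of all $\tr\,S$ and all $|n|$, and $f$ has compact sublevel sets in $E$. Hence $P_{\theta-c\nabla f}\to\delta_0$ with all moments as $c\to\infty$. Moments at time $t$ depend linearly on initial moments. So (F) implies that the law from $x_0$ is $P[m_t]$, provided its mean $m_t$ lies in $\Omega$.

It remains to choose a generator for which this holds. Take $Y=0$, the noise $\bar a$ of Eq.~(\ref{eq: fields}) on the continuous statistics, and all moves $n_j\to n_j+1$. The fields $Y_f,Y_j$ are affine in $(z,S)$, and Table~\ref{tab:blocks} shows that they are symmetries, so $\bar a$ is admissible. With the rates $N-|n|$, $1$, $p+|n|$ and $S$, the mean equations of the five blocks are
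\[
\dot z=0,\ \dot S=\tfrac p2e;\qquad\dot n_j=N-|n|;\qquad\dot n=1;\qquad\dot n_j=p+|n|;\qquad\dot S=\tfrac12(p+|n|),\ \dot n_j=S.
\]
Each solution from the origin lies in $\Omega$ for all $t>0$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:bridge}}

\paragraph{The forward message.} Replace $\int_0^tV_s(X_s)\dd s$ by a right-endpoint Riemann sum. Multiplication by $e^{-f}$ with $f\in\cV_+$ preserves the positive multiples of members of $\cF$. By (S) and (F), the resulting message is such a multiple. As the mesh tends to zero, these messages converge to $\varphi_t$ in total variation, by bounded convergence. The path weight is positive, so $\varphi_t$ is equivalent to $\mu$. Along a subsequence, the affine log-densities therefore converge $\mu$-almost everywhere to a finite limit, and this limit is affine. Since $\varphi_t$ has finite mass,
\[
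\varphi_t=e^{\alpha_t+\theta_t\cdot x}\mu\qquad\text{with }\theta_t\in\Theta.
\]
Dynkin's formula gives $\frac{\mathrm d}{\mathrm dt}\int g\dd\varphi_t=\int(\cA_tg-V_tg)\dd\varphi_t$ for $g\in C_c^\infty$. As in Step~1 of Lemma~\ref{lem:gen}, $(\alpha_t,\theta_t)$ is continuous and piecewise $C^1$. Equation~(\ref{eq:adj}) then yields $\partial_t\varphi_t=(\Lambda_{\theta_t}-V_t)\varphi_t$, which gives Eq.~(\ref{eq:ric}).

\paragraph{The backward message.} Each $\tilde\cA_\theta$ is admissible. By \S\ref{app:fs}, the forward flow of each frozen field $\tilde b_\theta$ preserves $\overline\Omega$. The solution map of Eq.~(\ref{eq:marg}) from time $T$ to a time $t>0$ is a limit of compositions of such flows. It is affine and invertible, so $m_{i,t}\in\Omega$. The computation in Eq.~(\ref{eq:flow}), applied to $\tilde\cA_{\theta_t}$, gives
\[
-\frac{\mathrm d}{\mathrm dt}\int\chi\dd P[m_{i,t}]=\int\tilde\cA_{\theta_t}\chi\dd P[m_{i,t}]\qquad(\chi\in C_c^\infty).
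\]
Put $\psi_{i,t}=\mathrm dP[m_{i,t}]/\mathrm d\varphi_t$, which is a multiple of $e^{u_{i,t}\cdot x}$. By Eq.~(\ref{eq:adj}), the last display says that
\[
-\partial_t\psi_{i,t}-(\Lambda_{\theta_t}-V_t)\psi_{i,t}=\cA_t\psi_{i,t}-\Lambda_{\theta_t}\psi_{i,t}.
\]
That is, $(\partial_t+\cA_t-V_t)\psi_{i,t}=0$ on $E$.

\paragraph{The bridge.} Let $\psi_t=\sum_i\pi_i\psi_{i,t}$ and $Z_t=e^{-\int_0^tV_s(X_s)\dd s}\,\psi_t(X_t)$. On each interval $[t_0,T]$ with $t_0>0$, $Z$ is a positive local martingale. Its expectation is $\int\psi_t\dd\varphi_t=1$ at every time, so it is a martingale. Since $\mathbb P^*=Z_T\mathbb P$, the marginal of $\mathbb P^*$ at time $t$ is $\psi_t\varphi_t$. This is Eq.~(\ref{eq:marg}).

The bridge is thus the Doob transform by $\psi_t$, with generator $g\mapsto[\cA_t(\psi_tg)-g\,\cA_t\psi_t]/\psi_t$. It adds the drift $a\nabla\log\psi_t$ and multiplies the rate of $y$ by $\psi_t(x+y)/\psi_t(x)$. Substituting $w_{i,t}=\pi_i\psi_{i,t}/\psi_t$ gives the stated formulas.\hfill$\square$

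\end{document}
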